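# A Smoothing Algorithm for Uniformly Regular Systems of Nonlinear Inequalities and a Matching Deterministic Lower Bound in High Dimension

Claude

*Autonomous unpublished manuscript*

**Keywords:** Evaluation complexity, Quasi-Newton methods, Smoothing, System of nonlinear inequalities.
**AMS:** 65K05, 90C53, 90C60

**Abstract**

We study $m$ smooth, possibly nonconvex inequalities. Their gradients are $L$-Lipschitz and the initial violation is at most $\Delta$. On a level set, the gradients have norm at most $M$, and convex combinations of the gradients of violated inequalities have norm at least $\sigma$. Put $N=L\Delta/\sigma^2$ and $\kappa=M/\sigma$. We give a smoothing algorithm whose iterates converge to a solution, and we bound the number of function values and Jacobian–vector products it uses. If $N\ge1$ and the gradient bounds hold everywhere and for all convex combinations, it finds an exact solution with $O(N+N^{1/3}(\kappa\log(4m\kappa))^{2/3})$ evaluations. For $N\ge128$, $\kappa\ge2\sqrt N$, $\kappa^6\le m\le e^{N\kappa^2}$ and at least $m$ unknowns, no deterministic algorithm improves this worst-case bound by more than an absolute constant factor.

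## 1. Introduction

Our subject is the system of nonlinear inequalities (SNI)

$$H(x)\le0,\tag{1.1}$$

where $H=(h_1,\dots,h_m)^T:\mathbb R^n\to\mathbb R^m$ is continuously differentiable. No convexity is assumed.

Newton-type methods for (1.1) with finite termination go back to [2], and smoothing Newton methods are studied in [3,4]. Yılmaz and Kayacan [1] smooth each function $\max\{h_i,0\}$ and minimize the norm of the smoothed system by a quasi-Newton method. Their main theorem [1, Theorem 2.8] asserts convergence to a solution when $m=n$, the smoothed Jacobian is invertible everywhere, and the smoothed level sets are bounded. Its proof uses global minimizers of nonconvex subproblems and gives no bound on the work. We measure work by evaluations, as in [5,6].

**Definition 1.1.** *An evaluation is the computation of one of the vectors $H(x)$, $H'(x)v$ or $H'(x)^Ty$, for $x,v\in\mathbb R^n$ and $y\in\mathbb R^m$ chosen by the algorithm. Computations on stored data are not counted.*

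Let $N$ and $\kappa$ be as in the abstract. The best bounds we know for (1.1) come from specializing general methods. We list them without logarithmic factors.

- The prox-linear method with smoothed subproblems [5] gives $N\kappa$ evaluations.
- Karmarkar, O'Carroll and Sidford [8] recently solved $\ell_2$-$\ell_1$ matrix games to accuracy $1/\kappa$ with $\kappa^{2/3}$ products. Using their method for each prox-linear subproblem gives $N\kappa^{2/3}$.
- The accelerated proximal point smoothing method [7], with a smoothing parameter proportional to the violation, gives $N+N^{1/2}\kappa$.

A lower bound $\kappa^{2/3}$, again up to logarithms, is due to Kornowski and Shamir [9] for linear systems. A lower bound of order $N$ for finding a stationary point of one smooth function is proved in [10].

In this study, invertibility is replaced by a one-sided condition that allows $m>n$, and only convex subproblems are solved. In return, we assume Lipschitz gradients. We prove convergence of the whole sequence and an explicit evaluation bound (Theorem 2.5). When the regularity condition holds with a margin, an exact solution is found (Corollary 2.6). For globally regular systems in the parameter range stated in the abstract, we show that the deterministic evaluation complexity of (1.1) is

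$$\Theta\big(N+N^{1/3}(\kappa\log m)^{2/3}\big),\tag{1.2}$$

with no logarithmic gap (Corollary 3.3). For $N=\kappa$, this lowers the best bound above from $\kappa^{3/2}$ to $\kappa$, apart from logarithms.

Several ingredients are borrowed. We use entropic smoothing [11], Broyden's update and its bounded deterioration [12], and minimization over growing subspaces [13]. The exponent $2/3$ arises as in ball acceleration [14]. The principle that a product either makes progress or improves a matrix model is central to [8], which is the closest earlier work. Our additional device is to subtract the squared Broyden corrections from the constraints inside the smoothing function. It resembles the second-order correction of exponential weights [15], and it lets one model serve many different Jacobians.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ is the vector of ones, $\Sigma=\{y\in\mathbb R^m:y\ge0,\ \mathbf 1^Ty=1\}$, and $f(x)=\max_ih_i(x)$. The $i$-th row of a matrix $E$, written as a column, is $E_i$. Section 2 contains the smoothing estimates and the algorithm. Section 3 constructs worst-case test problems, and Section 4 concludes.

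## 2. Main Results

We first prove two perturbation estimates for the smoothing function. We then use them to analyze the algorithm.

### 2.1. Smoothing Techniques

For $\varepsilon>0$ and $b\in\mathbb R^m$, let

$$S(b)=\varepsilon\log\sum_{i=1}^me^{b_i/\varepsilon}.$$

This function is convex and nondecreasing in each variable. It satisfies $S(b+t\mathbf 1)=S(b)+t$ and

$$\max_ib_i\le S(b)\le\max_ib_i+\varepsilon\log m.\tag{2.1}$$

Its gradient belongs to $\Sigma$ and has the entries $e^{(b_i-S(b))/\varepsilon}$. Write $\mathrm{Ent}(y)=-\sum y_i\log y_i$ and $\mathrm{KL}(y,\bar y)=\sum y_i\log(y_i/\bar y_i)\ge0$. Substitution gives

$$S(b)=y^Tb+\varepsilon\,\mathrm{Ent}(y)+\varepsilon\,\mathrm{KL}(y,\nabla S(b))\qquad(y\in\Sigma).\tag{2.2}$$

**Lemma 2.1.** *Let $y=\nabla S(b)$, let $\bar y\in\Sigma$ have positive entries, and let $a,q\in\mathbb R^m$ satisfy $a_i^2\le q_i\le1/400$ for all $i$. Then*

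i. $S(b+\varepsilon a-20\varepsilon q)\le S(b)+\varepsilon y^Ta-16\varepsilon y^Tq$,

ii. $(y-\bar y)^Ta\le\frac14\mathrm{KL}(y,\bar y)+8y^Tq$.

*Proof.* i. The numbers $t_i=a_i-20q_i$ satisfy $|t_i|\le2\sqrt{q_i}\le1$. Hence $e^{t_i}\le1+t_i+t_i^2\le1+a_i-16q_i$. Now use

$$S(b+\varepsilon t)-S(b)=\varepsilon\log\sum y_ie^{t_i}\le\varepsilon\sum y_i(e^{t_i}-1).$$

ii. Put $t_i=\sqrt{y_i}-\sqrt{\bar y_i}$. The inequality $\log u\le u-1$ with $u=\sqrt{\bar y_i/y_i}$ gives $\sum t_i^2\le\mathrm{KL}(y,\bar y)$. Moreover,

$$(y_i-\bar y_i)a_i=2\sqrt{y_i}\,t_ia_i-t_i^2a_i\le\tfrac18t_i^2+8y_ia_i^2+\tfrac1{20}t_i^2.$$

Summing over $i$ proves the claim. □

### 2.2. Algorithm

Let the starting point satisfy $0<f(x^0)\le\Delta$, and put $\mathscr L=\{x:0<f(x)\le2\Delta\}$.

**Assumption 1.** *Each $\nabla h_i$ is $L$-Lipschitz, and $\|\nabla h_i(x)\|\le M$ for $x\in\mathscr L$.*

**Assumption 2.** *There is $\sigma>0$ such that $\|H'(x)^Ty\|\ge\sigma$ for every $x\in\mathscr L$ and every $y\in\Sigma$ supported on $\{i:h_i(x)>0\}$.*

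We write

$$N=L\Delta/\sigma^2,\qquad\kappa=M/\sigma,\qquad\Lambda=\log(4m\kappa).$$

Since $x^0\in\mathscr L$, we have $\kappa\ge1$ and $\Lambda>1$.

**Remark 2.2.** Assumption 2 is a uniform Mangasarian–Fromovitz condition on the violated inequalities. The smoothed Jacobian in [1] is a diagonal matrix times $H'(x)$. Its invertibility therefore implies that of $H'(x)$, and hence a bound $\|H'(x)^Ty\|\ge\sigma>0$ for $y\in\Sigma$ on each compact set. That invertibility fails wherever one inequality has slack larger than the smoothing parameter, whereas Assumption 2 ignores satisfied inequalities.

The algorithm runs in phases. A phase starts with $f(x)\le\delta$ and ends with $f(x)\le\delta/2$. Its parameters are

$$\begin{gathered}
\nu=4+\frac{8L\delta}{\sigma^2},\qquad\varepsilon=\frac\delta{8\Lambda},\qquad R=\frac\delta{\sigma\nu},\qquad\theta=\frac{\kappa\Lambda}\nu,\\
K=\lceil100(1+\theta)^{2/3}\rceil,\qquad r=\frac{2R}{K^{3/2}},\qquad\gamma=\frac{20r^2}\varepsilon.
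\end{gathered}\tag{2.3}$$

We have $Mr/\varepsilon=16\theta K^{-3/2}$, $\gamma\sigma^2=640\Lambda\delta\nu^{-2}K^{-3}$ and $K^{3/2}\ge1000(1+\theta)$. Consequently,

$$LR\le\sigma/8,\qquad\sigma R\le\delta/4,\qquad2Mr\le\varepsilon/20,\tag{2.4}$$

$$\gamma\Big(M^2+\frac{40ML\delta}\sigma\Big)\le\gamma\sigma^2(\kappa^2+5\kappa\nu)\le\frac{640\,\delta(\theta^2+5\theta)}{K^3}\le\frac\delta8.\tag{2.5}$$

During a phase we keep a model $B\in\mathbb R^{m\times n}$ of the Jacobian and a vector of shifts $c\ge0$. The merit function is

$$F(x,c)=S(H(x)-c).$$

At a fixed point $x$, put $J=H'(x)$ and $E=J-B$. We also keep a subspace $V$ on which $E$ vanishes.

**Update$(z)$.** If $z\in V$, do nothing. Otherwise let $v$ be the normalized component of $z$ orthogonal to $V$, compute $u=Jv-Bv$, and set

$$B\leftarrow B+uv^T,\qquad c_i\leftarrow c_i+\gamma u_i^2\quad(1\le i\le m),\qquad V\leftarrow V+\mathbb Rv.$$

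An update replaces $E$ by $E(I-vv^T)$. Suppose that several updates lead from $(V,E,c)$ to $(V',E',c')$, and let $P'$ be the orthogonal projector onto $V'$. Then

$$E'=E(I-P'),\qquad c_i'=c_i+\gamma\|P'E_i\|^2.\tag{2.6}$$

In particular, $E'$ vanishes on $V'$, the norms $\|E_i\|$ do not increase, and $c_i+\gamma\|E_i\|^2$ is unchanged.

**Procedure 1.** Given $x,B,c$, set $V=\{0\}$ and $d_0=0$. For $j=0,\dots,K-1$, let $V_j$ be the current subspace and $P_j$ its orthogonal projector, put $R_j=(R^2+jr^2)^{1/2}$, and do the following.

1. Put $\bar y=\nabla S(H(x)-c+Bd_j)$ and call Update$(J^T\bar y-B^T\bar y)$.
2. Let $d_{j+1}$ solve the convex problem
$$\min\{S(H(x)-c+Bd):\ \|P_jd\|\le R_j,\ \|(I-P_j)d\|\le r\},$$
and put $y=\nabla S(H(x)-c+Bd_{j+1})$.
3. Call Update$(J^Ty-B^Ty)$ and then Update$(d_{j+1})$.

Once $H(x)$ is known, the procedure uses at most $5K$ evaluations. Step 2 uses none.

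**Algorithm 1.**

1. Choose a tolerance $\tau\ge0$. Set $x=x^0$ and $\delta=\Delta$.
2. If $f(x)\le\tau$, stop. Otherwise compute (2.3) and set $B=0$, $c=0$.
3. While $f(x)>\delta/2$: project each row of $B$ onto the ball of radius $M$ about $0$, run Procedure 1, and set $x\leftarrow x+d_K$, keeping the resulting $B$ and $c$.
4. Halve $\delta$ and go to Step 2.

The next lemma is the main estimate. Let $c^j$ denote the shifts after $j$ passes of Procedure 1, and put $\Phi_j=S(H(x)-c^j+Jd_j)$.

**Lemma 2.3.** *Suppose that $\|E_i\|\le2M$ for all $i$ when Procedure 1 starts. Let $\|d^*\|\le R$ and $\Phi^*=S(H(x)-c^0+Jd^*)\le\Phi_0$. Then*

$$\Phi_K\le\tfrac12(\Phi_0+\Phi^*),\qquad\|d_K\|^2\le\tfrac54R^2.$$

*Proof.* By construction, $d_j\in V_j$ and $\|d_j\|\le R_j$. The second claim follows from $Kr^2=4R^2/K^2$.

Fix $j$, and let $B,E,c$ have their values in Step 2. Put

$$b=H(x)-c,\qquad Q=I-P_j,\qquad s=Qd_{j+1},\qquad g=J^Ty,$$

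$$D=y^Tb+\varepsilon\,\mathrm{Ent}(y)-R_j\|P_jg\|.$$

Step 1 and (2.6) give $E^T\bar y=0$. Since $EP_j=0$, we also have

$$P_jg=P_jB^Ty,\qquad Qg=QB^Ty+E^Ty.$$

By optimality, $d_{j+1}$ minimizes $y^TBd$ over the product of balls in Step 2. Thus (2.2) gives

$$S(b+Bd_{j+1})=D-r\|QB^Ty\|,\tag{2.7}$$

and $QB^Ty$ is a multiple of $s$. After Step 3, both $s$ and $E^Ty$ lie in $V_{j+1}$. Hence

$$Qg\in V_{j+1}\cap V_j^\perp.\tag{2.8}$$

Next apply (2.2) at $H(x)-c^j+Jd_j$, where the gradient of $S$ is $\bar y$. Since $c^j\le c$ and $g^Td_j\ge-R_j\|P_jg\|$,

$$\Phi_j-D\ge\varepsilon\,\mathrm{KL}(y,\bar y)\ge0.\tag{2.9}$$

Define $q_i=r^2\|P_{j+1}E_i\|^2/\varepsilon^2$. Then $q_i\le1/400$ by (2.4), and $c^{j+1}=c+20\varepsilon q$ by (2.6). Also $Jd_{j+1}=Bd_{j+1}+Es$. Lemma 2.1(i) with $a=Es/\varepsilon$, together with (2.7), yields

$$\begin{aligned}
\Phi_{j+1}&\le D-r\|QB^Ty\|+y^TEs-16\varepsilon y^Tq\\
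&\le D-r\|Qg\|+2r\|E^Ty\|-16\varepsilon y^Tq.
\end{aligned}$$

Let $v=E^Ty/\|E^Ty\|\in V_{j+1}$, with $v=0$ if $E^Ty=0$. Because $E^T\bar y=0$, Lemma 2.1(ii) with $a=rEv/\varepsilon$ gives

$$2r\|E^Ty\|=2r(y-\bar y)^TEv\le\tfrac\varepsilon2\mathrm{KL}(y,\bar y)+16\varepsilon y^Tq.$$

Combining these estimates with (2.9), we obtain

$$\Phi_j-\Phi_{j+1}\ge\tfrac12(\Phi_j-D)+r\|Qg\|.\tag{2.10}$$

Put $\pi_j=\|(P_{j+1}-P_j)d^*\|$. From $c^0\le c$, (2.2) and (2.8),

$$\Phi^*\ge y^Tb+\varepsilon\,\mathrm{Ent}(y)+g^Td^*\ge D-\pi_j\|Qg\|.$$

Together with (2.10), this gives $\Phi_j-\Phi^*\le(2+\pi_j/r)(\Phi_j-\Phi_{j+1})$, that is,

$$\Phi_{j+1}-\Phi^*\le\Big(1-\frac1{2+\pi_j/r}\Big)(\Phi_j-\Phi^*).$$

The subspaces are nested, so $\sum\pi_j^2\le R^2$. Two applications of the Cauchy–Schwarz inequality give

$$\sum_{j=0}^{K-1}\frac1{2+\pi_j/r}\ge\frac{K^2}{2K+\sqrt K\,R/r}=\frac{K^2}{2K+K^2/2}\ge1.$$

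Therefore $\Phi_K-\Phi^*\le e^{-1}(\Phi_0-\Phi^*)$. □

Assumption 2 supplies the comparison step $d^*$.

**Lemma 2.4.** *Let Assumptions 1 and 2 hold. Suppose that $\delta\le\Delta$, $0\le c_i\le\delta/8$ for all $i$, and $3\delta/8\le F(x,c)\le9\delta/8$. Then some $d^*$ with $\|d^*\|\le R$ satisfies*

$$F(x+d^*,c)\le F(x,c)-\sigma R/2.$$

*Proof.* Consider any $z$ with $\delta/8\le F(z,c)\le9\delta/8$, and let $y=\nabla S(H(z)-c)$. If $h_i(z)\le0$, then $y_i\le e^{-F(z,c)/\varepsilon}\le e^{-\Lambda}$. These indices therefore have total weight at most $1/(4\kappa)$. In particular, $f(z)>0$. Also $f(z)\le F(z,c)+\delta/8\le2\Delta$, so $z\in\mathscr L$. The two assumptions give

$$\|\nabla_zF(z,c)\|=\|H'(z)^Ty\|\ge\Big(1-\frac1{4\kappa}\Big)\sigma-\frac M{4\kappa}\ge\frac\sigma2.\tag{2.11}$$

Suppose that the claim fails. By compactness, there is $\sigma'\in(0,\sigma/2)$ such that $F(z,c)>F(x,c)-\sigma'R$ on the ball $\|z-x\|\le R$. A minimizer $z$ of $F(z,c)+\sigma'\|z-x\|$ over this ball is then an interior point, so $\|\nabla_zF(z,c)\|\le\sigma'$. By (2.4), it also satisfies $\delta/8\le F(z,c)\le F(x,c)$. This contradicts (2.11). □

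**Theorem 2.5.** *Let Assumptions 1 and 2 hold.*

i. *If $\tau=0$, Algorithm 1 either stops at a solution of (1.1) or generates a sequence converging to one. This solution is within $16\Delta/\sigma$ of $x^0$.*

ii. *If $0<\tau\le\Delta$, Algorithm 1 returns a point with $f(x)\le\tau$ after at most*

$$C\Big[N+\Big(N^{1/3}+\log\frac{2\Delta}\tau\Big)(\kappa\Lambda)^{2/3}\Big]\tag{2.12}$$

*evaluations, where $C$ is an absolute constant.*

*Proof.* Consider one phase, and number the iterations of Step 3 by $k=0,1,\dots$. At the start of the phase, $F\le9\delta/8$ by (2.1). We prove by induction that, if iteration $k$ is executed, then:

- $k<6\nu$, and the iteration starts at a point of $\mathscr L$;
- its step satisfies $\|d_K\|^2\le5R^2/4$;
- it lowers $F$ by at least $\sigma R/8=\delta/(8\nu)$.

Assume this for all earlier iterations. Then $k\le7\nu$, so the earlier steps of the phase have total length at most $7\nu\cdot\frac{\sqrt5}2R\le8\delta/\sigma$.

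We first bound the shifts. The quantity $c_i+\gamma\|E_i\|^2$ is initially at most $\gamma M^2$. At a point of $\mathscr L$, the projection does not increase it and ensures $\|E_i\|\le2M$. Procedure 1 leaves the quantity unchanged and preserves $\|E_i\|\le2M$. Moving by $d$ increases $\|E_i\|^2$ by at most

$$4ML\|d\|+L^2\|d\|^2\le5ML\|d\|,$$

because $L\|d\|\le\sigma\le M$. Hence (2.5) gives $c_i\le\delta/8$ at the start of iteration $k$.

Since $f(x)>\delta/2$ at that moment,

$$\frac{3\delta}8<f(x)-\frac\delta8\le F(x,c)\le\frac{9\delta}8-\frac{k\delta}{8\nu}.$$

Thus $k<6\nu$ and $x\in\mathscr L$. After the projection, $\|E_i\|\le2M$.

Take $d^*$ from Lemma 2.4. Each component of $H(x+d)-H(x)-Jd$ has absolute value at most $L\|d\|^2/2$. Therefore

$$\Phi^*\le\Phi_0-\sigma R/2+LR^2/2\le\Phi_0=F(x,c).$$

Lemma 2.3 bounds the step length and, with (2.4), gives

$$F(x+d_K,c^K)\le\Phi_K+\tfrac58LR^2\le F(x,c)-\tfrac14\sigma R+\tfrac78LR^2\le F(x,c)-\tfrac18\sigma R.$$

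This completes the induction. Each phase has at most $7\nu$ iterations and path length at most $8\delta/\sigma$.

The phases have $\delta=2^{-l}\Delta$ for $l=0,1,\dots$. The total path length is thus at most $16\Delta/\sigma$, and $f\le2^{-l}\Delta$ at the start of phase $l$. This proves (i).

For (ii), phase $l$ has $\nu=4+8\cdot2^{-l}N$ and uses at most

$$7\nu(5K+1)=O\big(\nu+\nu^{1/3}(\kappa\Lambda)^{2/3}\big)$$

evaluations. At most $\lceil\log_2(\Delta/\tau)\rceil$ phases are executed. Summing the geometric series and using $\kappa\Lambda\ge1$ gives (2.12). □

**Corollary 2.6.** *Let $0<\beta\le\Delta$, and let each $\nabla h_i$ be $L$-Lipschitz. Suppose that, whenever $-\beta<f(x)\le4\Delta$, we have $\|\nabla h_i(x)\|\le M$ for all $i$ and $\|H'(x)^Ty\|\ge\sigma$ for all $y\in\Sigma$ supported on $\{i:h_i(x)>-\beta\}$. Then an exact solution of (1.1) can be found with*

$$O\Big(N+\Big(N^{1/3}+\log\frac{2\Delta}\beta\Big)(\kappa\Lambda)^{2/3}\Big)$$

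*evaluations.*

*Proof.* Apply Theorem 2.5 to $H+\beta\mathbf 1$, with $2\Delta$ in place of $\Delta$ and with $\tau=\beta$. □

## 3. Worst-Case Test Problems

In this section, we construct test problems that force every deterministic method to use as many evaluations as Algorithm 1, up to a constant factor. We take $x^0=0$. Let $\mathscr C$ be the class of maps $H:\mathbb R^n\to\mathbb R^m$ with $L$-Lipschitz gradients $\nabla h_i$ such that $f(0)\le\Delta$ and

$$\|\nabla h_i(x)\|\le M,\qquad\|H'(x)^Ty\|\ge\sigma\qquad\text{for all }i,\ x\in\mathbb R^n,\ y\in\Sigma.$$

Corollary 2.6 applies to this class with $\beta=\Delta$. We work in the range

$$N\ge128,\qquad\kappa\ge2\sqrt N,\qquad\kappa^6\le m\le e^{N\kappa^2},\qquad n\ge m.\tag{3.1}$$

The construction uses a nonconvex chain in the spirit of [10], lengthened by inner chains as in [16]. As in [9], information is hidden on both sides of the Jacobian. On the side of the constraints, we hide it by a vertex argument of Beck–Fiala type [17].

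Replacing $H(x)$ by $aH(bx)$ with $a,b>0$ preserves $N$ and $\kappa$. We may therefore assume $L=4$ and $\sigma=1/2$, so that $\Delta=N/16$ and $M=\kappa/2$. Put

$$k=\Big\lfloor\frac N{128}\Big\rfloor,\qquad\ell=\min\Big\{\log m,\frac{k\kappa^2}{256}\Big\},\qquad w=\Big\lfloor\Big(\frac{\kappa\ell}{128k}\Big)^{2/3}\Big\rfloor,$$

$$T=k(w+1),\qquad\rho=\frac\ell{8T}.$$

Then $\Delta\ge8k$, $k\ge N/256$ and $\ell\ge2^{-16}\log m$. Moreover,

$$\max\{k,\ k^{1/3}(\kappa\ell/128)^{2/3}\}\le T\le k+k^{1/3}(\kappa\ell/128)^{2/3}.\tag{3.2}$$

The left inequality gives $T^3\ge\ell^3/64$. In the right inequality, $k\le\kappa^2/512\le m^{1/3}/512$ and $\kappa\ell\le6m^{1/3}$. Hence

$$\rho\le1/2,\qquad T\le m^{1/3}/2.\tag{3.3}$$

**Problem 1.** Define

$$\psi(t)=\int_{-\infty}^t\max\{1-|u|,0\}\,du,\qquad\phi(t)=\int_{-\infty}^t\psi(u)\,du,$$

$$\Gamma(q,p)=\phi(q-3)-p+\psi(1-q)\psi(p).$$

Split the first $T$ coordinates of $\xi\in\mathbb R^{T+1}$ into $k$ consecutive blocks of length $w+1$. Denote the first and last coordinates of block $s$ by $p_s$ and $q_s$; they coincide if $w=0$. Put $p_{k+1}=\xi_{T+1}$ and

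$$G(\xi)=\Delta-\frac k2-p_1+\sum_{s=1}^k\Gamma(q_s,p_{s+1}).$$

Let $\omega_l=1$ at the ends of a block and $\omega_l=\sqrt w$ in its interior. For $1\le l\le T$, put $\alpha_l(\xi)=\omega_l\xi_l-\omega_{l+1}\xi_{l+1}$ if $l$ and $l+1$ lie in the same block, and $\alpha_l=0$ otherwise.

Start with $I_1=\{1,\dots,m\}$. For $l=1,\dots,T$, choose $z^l\in[0,1]^m$ supported on $I_l$, and put

$$u^l=\mathbf 1_{I_l}-z^l/\rho,\qquad I_{l+1}=\{i\in I_l:z_i^l=0\},$$

where $\mathbf 1_{I_l}$ is the indicator vector of $I_l$. Finally, choose $W\in\mathbb R^{n\times(T+1)}$ with orthonormal columns, and define

$$H(x)=G(W^Tx)\mathbf 1+\sum_{l=1}^T\alpha_l(W^Tx)\,u^l.$$

**Lemma 3.1.** *For all choices of $W$ and $z^1,\dots,z^T$:*

i. *$H\in\mathscr C$.*

ii. *If $I_{T+1}\ne\emptyset$ and $(W^Tx)_{T+1}=0$, then $f(x)>\Delta/2$.*

iii. *If $\xi_l=0$ for all $l\ge j$, where $j\ge1$, then $\partial_lG(\xi)=0$ for all $l>j$.*

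*Proof.* The function $\psi$ increases from $0$ to $1$ on $[-1,1]$, with $\psi(0)=1/2$ and $\psi'(0)=1$. The function $\phi$ is convex and equals $t$ for $t\ge1$, so $\phi(t)\ge t$ everywhere. We have

$$\Gamma_q=\psi(q-3)-\psi'(1-q)\psi(p),\qquad\Gamma_p=-1+\psi(1-q)\psi'(p).\tag{3.4}$$

i. First, $f(0)=G(0)=\Delta$. The functions (3.4) are Lipschitz. They and, almost everywhere, their partial derivatives are bounded by $1$ in absolute value. Thus $\nabla\Gamma$ is $2$-Lipschitz. Each coordinate occurs in at most two of the pairs $(q_s,p_{s+1})$. Hence $\nabla G$, and with it each $\nabla h_i$, is $4$-Lipschitz. Also $\|\nabla G\|\le2\sqrt{k+1}\le3\sqrt k$.

Let $l$ be the last index in $\{1,\dots,T\}$ with $i\in I_l$. In the variables $\xi$,

$$h_i=G+\alpha_1+\dots+\alpha_l-(z_i^l/\rho)\alpha_l.$$

The sum telescopes within each block. It leaves at most $2k$ coefficients $\pm1$ and at most one further coefficient $-\sqrt w$. Since $\|\nabla\alpha_l\|\le\sqrt{2w}$ and $\rho\le1/2$,

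$$\|\nabla h_i\|\le3\sqrt k+\sqrt{2k}+\sqrt w+\sqrt{2w}/\rho\le5\sqrt k+2\sqrt w/\rho.$$

The first term on the right is at most $\kappa/4$ by (3.1). The second vanishes if $w=0$. Otherwise $T\le2kw$, and it is at most $32kw^{3/2}/\ell\le\kappa/4$. Thus $\|\nabla h_i\|\le M$.

It remains to check regularity at a given $\xi$. If some $q_s\le2$, take the first such $s$. Let $e$ have entries $1/\omega_l$ on block $s$ and zeros elsewhere. By (3.4), the term of $G$ that contains $p_s$ as its second argument contributes $-1$ to $\nabla G^Te$; for $s=1$, this term is $-p_1$. The other contribution is $\Gamma_q(q_s,p_{s+1})\le0$. If all $q_s>2$, let $e$ be the last coordinate vector, so that $\nabla G^Te=-1$.

In both cases, $\|e\|\le\sqrt3$, $\nabla G^Te\le-1$, and $\alpha_l(e)=0$ for all $l$. Hence $y^TH'(x)We\le-1$ for $y\in\Sigma$, which gives $\|H'(x)^Ty\|\ge1/2$.

ii. For $i\in I_{T+1}$, we have $h_i=G+\sum_{s=1}^k(p_s-q_s)$. Since $\Gamma(q,p)\ge q-3-p$,

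$$h_i\ge\Delta-\tfrac72k-p_{k+1}=\Delta-\tfrac72k>\Delta/2.$$

iii. This follows from $\Gamma_q(0,p)=0$ and $\Gamma_p(0,0)=0$, because $q_s$ and $p_{s+1}$ are consecutive coordinates. □

**Theorem 3.2.** *There is an absolute constant $c_0>0$ with the following property. Let (3.1) hold, and consider any deterministic algorithm using at most*

$$c_0\big(N+N^{1/3}(\kappa\log m)^{2/3}\big)$$

*evaluations. Then its output satisfies $f(x)>\Delta/2$ for some $H\in\mathscr C$.*

*Proof.* By (3.2) and the lower bounds on $k$ and $\ell$, it suffices to treat algorithms making $T$ queries. We allow the $j$-th query $(x^j,v^j,y^j)$ to receive all three vectors $H(x^j)$, $H'(x^j)v^j$ and $H'(x^j)^Ty^j$. Denote the output by $x^{T+1}$, and put $v^{T+1}=0$. We fix the data of Problem 1 as the queries arrive.

At stage $j\le T+1$, choose column $j$ of $W$ as a unit vector orthogonal to the earlier columns and to $x^1,v^1,\dots,x^j,v^j$. This is possible because $n\ge m\ge3(T+1)$. If $j\le T$, choose $z^j$ as a vertex of the polytope of vectors $z\in[0,1]^m$ supported on $I_j$ for which

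$$z-\rho\mathbf 1_{I_j}\ \perp\ \mathbf 1,y^1,\dots,y^j.$$

This polytope contains $\rho\mathbf 1_{I_j}$, so it is nonempty. These choices ensure that $u^l\perp y^j$ whenever $l\ge j$.

We check that the answers at stage $j$ do not depend on later choices. The vectors $\xi=W^Tx^j$ and $W^Tv^j$ vanish in all coordinates $l\ge j$, so the forms $\alpha_l$ with $l\ge j$ vanish on them. Thus $H(x^j)$ and $H'(x^j)v^j$ involve only data already chosen. Furthermore,

$$H'(x^j)^Ty^j=W\Big[(\mathbf 1^Ty^j)\nabla G(\xi)+\sum_{l<j}\big((u^l)^Ty^j\big)\nabla\alpha_l\Big].$$

By Lemma 3.1(iii), the bracket is supported on the first $j$ coordinates. All answers are therefore consistent with the final map $H$.

The vertex $z^j$ has at most $j+1$ entries strictly between $0$ and $1$. Its entries sum to $\rho|I_j|$, so at most $\rho|I_j|$ of them equal $1$. Hence

$$|I_{j+1}|\ge(1-\rho)|I_j|-(j+1).$$

Using $1-\rho\ge e^{-2\rho}$ and (3.3), we obtain

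$$|I_{T+1}|\ge me^{-\ell/4}-2T^2\ge m^{3/4}-m^{2/3}/2>0.$$

Finally, $(W^Tx^{T+1})_{T+1}=0$. Parts (i) and (ii) of Lemma 3.1 complete the proof. □

**Corollary 3.3.** *Under (3.1), the least worst-case number of evaluations with which a deterministic algorithm solves (1.1) exactly on $\mathscr C$ is given by (1.2), with absolute implied constants.*

*Proof.* The lower bound is Theorem 3.2. The upper bound is Corollary 2.6 with $\beta=\Delta$, since $\Lambda\le2\log m$. □

Table 1 compares the bounds on $\mathscr C$. Its first three rows are our specializations of the cited methods, with logarithmic factors omitted. They are not used in any proof.

**Table 1:** Evaluation bounds in the range (3.1)

| Method | Evaluations | Case $N=\kappa$ |
|---|---|---|
| Smoothed prox-linear [5] | $N\kappa$ | $\kappa^2$ |
| Prox-linear with the solver of [8] | $N\kappa^{2/3}$ | $\kappa^{5/3}$ |
| Accelerated smoothing [7] | $N+N^{1/2}\kappa$ | $\kappa^{3/2}$ |
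| Algorithm 1 | $O(N+N^{1/3}(\kappa\log m)^{2/3})$ | $O(\kappa\log^{2/3}m)$ |
| Every deterministic method | $\Omega(N+N^{1/3}(\kappa\log m)^{2/3})$ | $\Omega(\kappa\log^{2/3}m)$ |

## 4. Conclusion

We have given a smoothing algorithm for the SNI that converges under Assumptions 1 and 2, with an explicit evaluation bound. On globally regular systems in the range (3.1), it finds an exact solution, and its number of evaluations is optimal among deterministic methods up to an absolute constant.

The algorithm uses the constants $L$, $M$ and $\sigma$, and it solves its convex model problems exactly. The bounds count evaluations rather than arithmetic operations, and we have made no numerical experiments. Lower bounds for randomized methods and the optimal dependence on $\tau$ in (2.12) are left for future work.
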